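\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\left\langle #1,\,#2 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Spectrum Estimation Needs Less Memory Than One Sample:\\
Sharp Memory--Sample Tradeoffs in the Sublinear Regime}
\author{Claude}
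\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a $d$-dimensional covariance matrix can be estimated from far fewer than $d$ samples, but the standard estimator for this task stores all of them. We determine how much memory is needed. Suppose that $n\le d^{1-\delta}$ i.i.d.\ samples arrive one at a time, and that $s\le nd$ bits are kept between samples. For every integer $q\ge2$, the minimax error for the spectral moment $d^{-1}\tr(\Sigma^q)$ is, up to logarithmic factors,
\[
\min\Big\{1,\ \Gamma_q^{-1/2}\Big\},\qquad
\Gamma_q=\frac{n^{q-1}\,\bar s^{\,q-2}\,s\,(n+\bar s)}{d^{2q-2}},\qquad \bar s=\min\{s,d\}.
\]
The upper bound needs only a bounded spectrum and a fourth-moment condition. The lower bound holds for arbitrary update rules, and for $q\ge3$ it holds for Gaussian data. The tradeoff has \emph{three phases}. At the optimal sample size $d^{1-2/q}$, the memory must be essentially as large as the data set. At sample size $d^{1-1/(2q-1)}$, it can be polynomially smaller than a single sample. As a consequence, the whole spectrum can be estimated to Wasserstein error $\varepsilon$ with $d^{1-\Theta(\varepsilon)}$ samples and $d^{1-\Theta(\varepsilon)}$ bits. The stored-sample method uses $d^{2-\Theta(\varepsilon)}$ bits. In the sublinear regime both of our exponents are optimal up to the constant multiplying $\varepsilon$.
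\end{abstract}

\section{Introduction}
The covariance spectrum of features or gradients is a basic description of a data set. It determines effective ranks, effective dimensions and the benefit of running PCA. Kong and Valiant~\cite{KV17} showed that it can be estimated from a \emph{sublinear} number of samples, through the moments
\begin{equation}\label{eq:moment}
\mu_q(\Sigma)\;=\;\frac1d\tr(\Sigma^q)\;=\;\frac1d\sum_{i=1}^d\lambda_i^q .
\end{equation}
Their estimator uses $n\asymp d^{1-2/q}$ samples, which is optimal. It sums over cycles in the Gram matrix, and so it keeps all $nd\asymp d^{2-2/q}$ numbers. For large $q$ this is nearly the size of $\Sigma$. When samples arrive as a stream, how much \emph{memory} does spectrum estimation need, and how does the answer depend on the number of samples?

We answer this for every order $q$, every memory size and every $n\le d^{1-\delta}$. The answer is governed by
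\begin{equation}\label{eq:Gamma}
\Gamma_q(n,s)\;=\;\frac{n^{q-1}\,\bar s^{\,q-2}\,s\,(n+\bar s)}{d^{2q-2}},\qquad \bar s=\min\{s,d\},\quad 1\le s\le nd,
\end{equation}
with $\Gamma_q(n,s)=\Gamma_q(n,nd)$ for $s>nd$. Up to logarithms, $n$ samples and $s$ bits are worth $\Gamma_q(n,s)$ independent unit-variance measurements of $\mu_q$.

\paragraph{Toy intuition.}
Take $q=2$ and $s\le d$. One strategy keeps $s$ random projections of the first sample and compares them with each later sample. Its variance is about $d^2/(ns^2)$. Another fixes a random vector $g$, keeps $s$ random projections of an estimate of $\Sigma g$, and compares them with a second, independent estimate. Its variance is about $d^2/(n^2s)$. The better of the two has variance about $d^2/(ns(n+s))=1/\Gamma_2$. Our lower bound shows that no other use of the memory gains more than logarithmic factors.

\paragraph{Contributions.}
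(1) The minimax rate for every spectral moment under a memory constraint; (2) a one-pass estimator that attains it; (3) a bound on the correlation between bounded-memory algorithms and rotation-invariant Hermite polynomials, which is the main technical step; (4) a matching lower bound derived from it; and (5) an estimator of the full spectrum whose sample size and memory are both sublinear in $d$.

\paragraph{Roadmap.}
Section~\ref{sec:setup} defines the model, and Section~\ref{sec:rate} gives the rate and its three phases. Section~\ref{sec:estimation} analyzes the estimator. Sections~\ref{sec:diagrams} and~\ref{sec:lower} prove the lower bound. Section~\ref{sec:spectrum} treats the full spectrum. Earlier work is in Section~\ref{sec:related}, and the scope of the results is discussed in Section~\ref{sec:discussion}.

\section{Setup and assumptions}\label{sec:setup}
The samples $x_1,\dots,x_n\in\R^d$ are i.i.d.\ copies of a vector $x$, and $\Sigma=\E[xx^\top]$. Fix a constant $\kappa\ge2$.

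\begin{assumption}[Bounded spectrum and fourth moments]\label{asmp}
(i) $\Sigma\preceq I$.\\
(ii) $\Var(x^\top Ax)\le\kappa\|A\|_F^2$ for every $A\in\R^{d\times d}$.
\end{assumption}

Given (i), condition (ii) holds with $\kappa=2$ for centered Gaussians. It also holds, for a suitable $\kappa$, in the model of~\cite{KV17}, where $x$ is a linear image of independent standardized coordinates with bounded fourth moments.

An \emph{$s$-bit algorithm} has states $S_0,\dots,S_n\in\{0,1\}^s$, where $S_0$ is fixed and $S_t=\psi_t(S_{t-1},x_t)$. Its output is a function of $S_n$. The maps $\psi_t$ and the output function are arbitrary measurable functions. They may depend on an unlimited shared random string that is independent of the data. The \emph{minimax error} $\varepsilon_q(n,s)$ is the infimum of all $\varepsilon$ such that some $s$-bit algorithm satisfies $\Pr(|\hat\mu-\mu_q(\Sigma)|\le\varepsilon)\ge2/3$ for every law obeying Assumption~\ref{asmp}.

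\paragraph{Notation and conventions.}
Fix an integer $q\ge2$ and $\delta\in(0,1)$. Constants $c,C$, and those in $O(\cdot)$, depend only on $q,\delta,\kappa$ unless stated otherwise, and may change between occurrences. The dimension $d$ is sufficiently large, and $L=\log d$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\|X\|_r=(\E|X|^r)^{1/r}$. The Hermite tensors are denoted $\He_k(x)$; for example, $\He_2(x)=xx^\top-I$. The standard facts (A1)--(A5) are stated in Appendix~\ref{app:facts}.

\section{The minimax rate and its three phases}\label{sec:rate}
\begin{theorem}[Memory--sample tradeoff]\label{thm:main}
For all $q\le n\le d^{1-\delta}$ and $s\ge1$,
\[
c\,\min\Big\{1,\ \frac{L^{-C}}{\sqrt{\Gamma_q(n,s)}}\Big\}
\;\le\;\varepsilon_q(n,s)\;\le\;
\min\Big\{1,\ \frac{L^{C}}{\sqrt{\Gamma_q(n,s)}}\Big\}.
\]
For $q\ge3$ the lower bound holds even if the samples are known to be centered Gaussian.
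\end{theorem}

\begin{proof}
We use Theorems~\ref{thm:upper} and~\ref{thm:lower}, proved below. Write $\Gamma=\Gamma_q(n,s)$, and note that
\begin{equation}\label{eq:Gammamax}
\Gamma\le\Gamma_q(n,nd)\le 2d^2(n/d)^q .
\end{equation}
The output $0$ has error at most $1$. This proves the upper bound when $s<C_0L$ for a constant $C_0$, because then $\Gamma\le1$. Otherwise apply Theorem~\ref{thm:upper} with $s_0=\min\{\lfloor s/(C_0L)\rfloor,nd\}$. For large $C_0$ the algorithm fits in $s$ bits, and $\Gamma_q(n,s_0)\ge\Gamma/(2C_0L)^q$.

For the lower bound, let $C$ be the exponent in Theorem~\ref{thm:lower} and take
\[
B=\Big\lfloor \frac{d}{8q}\min\big\{1,L^{-C}\Gamma^{-1/2}\big\}\Big\rfloor .
\]
Then $B\ge1$ by \eqref{eq:Gammamax}. Every $s$-bit test has advantage less than $1/3$ between the two priors of that theorem. Their values of $\mu_q$ differ by at least $cB/d$. An estimator with error below half this gap would give a test with advantage at least $1/3$.
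\end{proof}

Solving $\Gamma_q(n,s)\asymp1$ gives the memory needed for a small constant error (Table~\ref{tab:phases}). For $q=3$, the curve of optimal pairs $(n,s)$ starts at $(d^{1/3},d^{4/3})$, has corners at $(d^{1/2},d)$ and $(d^{4/5},d^{4/5})$, and approaches $(d,d^{1/2})$.

\begin{table}[t]
\centering
\caption{With $n=d^\alpha$ samples, a small constant error needs $d^{\sigma}$ bits, up to logarithmic factors. For $\alpha<1-2/q$ no amount of memory suffices.}
\label{tab:phases}
\begin{tabular}{@{}lll@{}}
\toprule
range of $\alpha$ & exponent $\sigma$ & the optimal estimator starts from\\
\midrule
$1-\frac2q<\alpha\le1-\frac1{q-1}$ & $(q-1)(1-\alpha)$ & several samples, at full resolution\\[3pt]
$1-\frac1{q-1}<\alpha\le1-\frac1{2q-1}$ & $(1-\frac1q)(2-\alpha)$ & one sample, sketched\\[3pt]
$1-\frac1{2q-1}<\alpha<1$ & $2-\frac{q}{q-1}\alpha$ & one random probe vector\\
\bottomrule
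\end{tabular}
\end{table}

\begin{remark}[Effective rank]
The effective rank $(\tr\Sigma)^2/\tr(\Sigma^2)$ equals $d\mu_1^2/\mu_2$. The average of $|x_t|^2/d$ estimates $\mu_1$ with variance at most $\kappa/(nd)$, and our two priors have the same $\mu_1$. Hence, when $\tr\Sigma\ge cd$ and $s\le d$, the threshold for a small constant relative error in the effective rank is $ns(n+s)\approx d^2$.
\end{remark}

\section{Streaming estimation: unbiasedness, variance, memory}\label{sec:estimation}
Split the stream into $q$ consecutive batches of sizes $n_1,\dots,n_q$, and let $\widehat\Sigma_i$ be the average of $xx^\top$ over batch $i$. Let $G_0,\dots,G_{q-1}$ be independent, where $G_i\in\R^{d\times k_i}$ has four-wise independent entries that are uniform on $\pm k_i^{-1/2}$. Put $R_i=G_iG_i^\top$ and $G_q=G_0$. The estimator is
\begin{equation}\label{eq:estimator}
\hat\mu=\frac1d\tr\big(R_0\widehat\Sigma_1R_1\widehat\Sigma_2\cdots R_{q-1}\widehat\Sigma_q\big).
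\end{equation}
This is the sketched trace of Braverman et al.~\cite{BCK18}, with an independent batch in place of each copy of the matrix. It is cheap to evaluate when one factor has low rank. That factor can be a sketch, as in their multi-pass algorithm, or a batch. With $N=\lfloor n/q\rfloor$, $k\le d$ and $j\le N$, we use two designs.
\begin{itemize}[leftmargin=2em]
\item \emph{Probe design:} $k_0=1$, all other $k_i=k$, and all $n_i=N$.
\item \emph{Sample design:} $n_1=j$, all other $n_i=N$, and all $k_i=k$.
\end{itemize}

\begin{algorithm}[t]
\caption{One-pass evaluation of \eqref{eq:estimator}}\label{alg}
\begin{algorithmic}[1]
\Require a design; seeds for $G_0,\dots,G_{q-1}$
\If{probe design}
\State Accumulate $D_1=G_0^\top\widehat\Sigma_1G_1\in\R^{1\times k}$ over batch $1$, and set $F=1$.
\Else
\State With batch $1$ as the rows of $X_1$, store $D_1=X_1G_1$ and $F=X_1G_0/j$, both in $\R^{j\times k}$.
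\EndIf
\For{$i=2,\dots,q$}
\State Set $D_i=0$. For each $x$ in batch $i$, add $N^{-1}(D_{i-1}G_{i-1}^\top x)(G_i^\top x)^\top$ to $D_i$.
\EndFor
\State \Return $\ip{D_q}{F}/d$.
\end{algorithmic}
\end{algorithm}

By cyclicity of the trace, Algorithm~\ref{alg} returns \eqref{eq:estimator}. It stores $O(k)$ numbers in the probe design and $O(jk)$ in the sample design, together with $O(L)$ bits of seeds. It uses a sample only through the products $G_i^\top x$. So it can read each sample coordinate by coordinate and never hold it.

\begin{lemma}[Variance of a cyclic product]\label{lem:var}
Let $A_1,\dots,A_r$ be independent random $d\times d$ matrices with $\|\E A_i\|_{\op}\le1$. Suppose that $\Var\ip{A_i}{W}\le\tau_i|W|^2$ for all $W$. Then
\[
\Var\big(\tr(A_1\cdots A_r)\big)\le\prod_{i=1}^r(1+d\tau_i).
\]
\end{lemma}
\begin{proof}
Write $A_i=\E A_i+E_i$ and expand the trace as $\sum_{J\subseteq[r]}Z_J$, where $Z_J$ uses $E_i$ exactly for $i\in J$. Distinct terms are orthogonal, and $Z_\emptyset$ is the mean. For $J=\{i_1<\dots<i_h\}$ we have $Z_J=\tr(E_{i_1}Q_1\cdots E_{i_h}Q_h)$. Each $Q_l$ is a possibly empty product of means, so $|Q_l|^2\le d$. Thus $Z_J$ is the inner product of $\bigotimes_{i\in J}E_i$ with a fixed tensor of squared norm $\prod_l|Q_l|^2\le d^{h}$. The covariance operator of $\bigotimes_{i\in J}E_i$ is a tensor product and has norm at most $\prod_{i\in J}\tau_i$. Hence $\E Z_J^2\le\prod_{i\in J}d\tau_i$. Now sum over $J$.
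\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $q\le n\le d$, and let $s_0\in[1,nd]$ be an integer. There is an $O(s_0L)$-bit algorithm such that, under Assumption~\ref{asmp} and for all $t\ge1$,
\[
\Pr\Big(|\hat\mu-\mu_q(\Sigma)|>t\,\Gamma_q(n,s_0)^{-1/2}\Big)\le Ct^{-2}+d^{-2}.
\]
\end{theorem}
\begin{proof}
The factors in \eqref{eq:estimator} are independent, with $\E R_i=I$ and $\E\widehat\Sigma_i=\Sigma$. So $\hat\mu$ is unbiased. Four-wise independence gives $\Var\ip{R_i}{W}\le2|W|^2/k_i$, and Assumption~\ref{asmp} gives $\Var\langle\widehat\Sigma_i,W\rangle\le\kappa|W|^2/n_i$. All $k_i$ and $n_i$ are at most $d$, so Lemma~\ref{lem:var} yields
\[
\Var(\hat\mu)\le\frac{Cd^{2q-2}}{\prod_in_i\prod_ik_i}\le
\begin{cases}
Cd^{2q-2}/(n^qk^{q-1})&\text{in the probe design},\\[2pt]
Cd^{2q-2}/(j\,n^{q-1}k^{q})&\text{in the sample design}.
\end{cases}
\]
If $s_0\le n$, use the probe design with $k=s_0$. If $n<s_0\le d$, use the sample design with $j=1$ and $k=s_0$. If $s_0>d$, use it with $j=\min\{N,\lfloor s_0/d\rfloor\}$ and $k=d$. In each case $O(s_0)$ numbers are stored and $\Var(\hat\mu)\le C/\Gamma_q(n,s_0)$. Chebyshev's inequality gives the claim in exact arithmetic. Appendix~\ref{app:precision} shows that $O(L)$ bits per number suffice.
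\end{proof}

\section{Memory bounds for Hermite diagrams}\label{sec:diagrams}
In this section $x_1,\dots,x_n$ are standard Gaussian in $\R^m$, where $d/2\le m\le d$ and $n\le d^{1-\delta}$. The algorithm is deterministic and has $s\le nd$ bits.

A \emph{diagram} $G$ has ordered vertices $1,\dots,p$, where $p\ge1$. Vertex $v$ has $2h_v\ge2$ slots, and a perfect matching $\pi$ of all slots forms $k=\sum_vh_v$ edges. Loops and parallel edges are allowed. Let $\Delta_\pi\in(\R^m)^{\otimes2k}$ be the tensor whose entry is $1$ when all matched indices agree, and $0$ otherwise. The polynomial of the diagram is
\[
P_G=\sum_{1\le t_1<\dots<t_p\le n}\ip{\He_{2h_1}(x_{t_1})\otimes\dots\otimes\He_{2h_p}(x_{t_p})}{\Delta_\pi}.
\]
All our diagrams have $k=O(1)$. The summands are orthogonal and $|\Delta_\pi|^2=m^k$, so (A1) gives
\begin{equation}\label{eq:L2}
\|P_G\|_2\le Cn^{p/2}m^{k/2}.
\end{equation}

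Vertex $v$ has \emph{type} $(a_v,b_v,l_v)$ if it has $a_v$ edges to later vertices, $b_v$ edges to earlier vertices, and $l_v$ loops. Thus $\sum_v(a_v+l_v)=k$. An edge to a later vertex is an index that has to pass through the memory. We show that this improves \eqref{eq:L2} by one of the factors
\[
\gamma_1=\sqrt{\frac sm},\qquad \gamma_2=\sqrt{\frac{s\,(n+\min\{s,m\})}{nm^2}} .
\]
A number $g_v$ is an \emph{admissible gain} at $v$ in each of the following cases:
\begin{enumerate}[label=(\roman*),leftmargin=3em]
\item $g_v=1$;
\item $g_v=\gamma_1$, if $s\le m$ and $v$ has type $(1,1,0)$;
\item $g_v=\gamma_2$, if $s\le m$ and $v$ has type $(2,0,0)$;
\item $g_v=\gamma_2$, if $s\le m$, $h_v=2$, and $v$ is the first vertex with $a_v>0$;
\item $g_v=\gamma_2$, if $s>m$, $h_v=1$, and $v$ is the first vertex with $a_v>0$.
\end{enumerate}

\begin{theorem}[Gains multiply]\label{thm:diagram}
For every function $f$ of $S_n$ with $|f|\le1$, and every choice of admissible gains,
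\[
|\E[fP_G]|\le L^{C}\,n^{p/2}m^{k/2}\prod_{v=1}^pg_v .
\]
\end{theorem}

\paragraph{Partial contractions.}
Let $T_v(t)$ be the sum over $t_1<\dots<t_v\le t$ of the product of the first $v$ Hermite tensors, contracted along all edges inside $\{1,\dots,v\}$. It has one free index for each edge leaving this set. Then $T_0\equiv1$, $T_p(n)=P_G$, and
\[
T_v(t)=\sum_{u\le t}\mathcal C_v\big(T_{v-1}(u-1),x_u\big).
\]
Here $\mathcal C_v(Y,x)$ contracts $Y\otimes\He_{2h_v}(x)$ along the $b_v$ backward edges and the $l_v$ loops of $v$. It is linear in $Y$. For fixed $Y$ it has mean zero, and applying (A1) to each entry gives
\begin{equation}\label{eq:step-L2}
\|\mathcal C_v(Y,x)\|_2\le C\,|Y|\,m^{(a_v+l_v)/2}.
\end{equation}

Let $Y_v(t)=\E[T_v(t)\mid S_t]$ be the part that the algorithm remembers. For $u\le t$, the state $S_t$ is a function of $(S_{u-1},x_u,\dots,x_t)$. The conditional mean of $T_{v-1}(u-1)$ given these variables is $Y_{v-1}(u-1)$, because the samples are independent. The tower property therefore gives the recursion
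\begin{equation}\label{eq:recursion}
Y_v(t)=\E\Big[\sum_{u\le t}\mathcal C_v\big(Y_{v-1}(u-1),x_u\big)\ \Big|\ S_t\Big].
\end{equation}
So the memory constraint can be applied again at each vertex, to a tensor that has already been compressed. We apply it through the usual level-one argument.

\begin{lemma}[Compression]\label{lem:compress}
Let $W$ be a random vector, let $S$ take at most $2^s$ values, and let $r=s+AL$ with $A>0$. Call a value $z$ \emph{heavy} if $\Pr(S=z)\ge e^{-r}$. The other values have total probability at most $d^{-A}$. If $z$ is heavy and $w$ is the unit vector in the direction of $\E[W\mid S=z]$, then
\[
\big|\E[W\mid S=z]\big|\le e\,\|\ip{w}{W}\|_r .
\]
\end{lemma}
\begin{proof}
The first claim follows from $2^se^{-r}\le d^{-A}$. For the second, H\"older's inequality gives $\E[\ip wW\mid S=z]\le\Pr(S=z)^{-1/r}\|\ip wW\|_r$.
\end{proof}

Write $Y_v\prec y$ if for every $A>0$ there is $C_A$ such that
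\[
\E\big(|Y_v(t)|-yL^{C_A}\big)_+\le d^{-A}
\]
for all large $d$, uniformly in $m,n,s,t$ and the algorithm.

\begin{lemma}[One vertex]\label{lem:step}
Suppose that $Y_{v-1}\prec y$, where $1\le y\le d^{O(1)}$, and that $g_v$ is admissible. Then
\[
Y_v\prec y\,\sqrt n\;m^{(a_v+l_v)/2}\,g_v .
\]
\end{lemma}

\begin{proof}
Fix $A\ge1$ and $t$, and put $y'=yL^{C_A}$. Call an error \emph{negligible} if its expected norm is at most $d^{O(1)-A/2}$, where the $O(1)$ does not depend on $A$. Since $A$ is arbitrary, negligible errors can be ignored. Every tensor below has second moment at most $d^{O(1)}$. By Cauchy--Schwarz, its contribution on an event of probability $O(d^{-A})$ is negligible.

Let $Z_u$ be the projection of $Y_{v-1}(u-1)$ onto the ball of radius $y'$. Set
\[
\xi_u=\mathcal C_v(Z_u,x_u),\qquad W=\sum_{u\le t}\xi_u,\qquad \overline W=\E[W\mid S_t].
\]
The tensor $Z_u$ depends only on $x_1,\dots,x_{u-1}$, so the $\xi_u$ are martingale differences. By \eqref{eq:step-L2} and \eqref{eq:recursion}, $Y_v(t)-\overline W$ is negligible. It remains to bound $|\overline W|$ outside an event of probability $O(d^{-A})$.

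\emph{Case (i).} Take $r=AL$. Hypercontractivity (A2), applied conditionally on the past, and Burkholder's inequality (A3) give
\[
\|\overline W\|_r\le\|W\|_r\le Cr^{h_v+1}y'\sqrt n\,m^{(a_v+l_v)/2}.
\]
By Markov's inequality, $|\overline W|$ exceeds $e$ times this bound with probability at most $d^{-A}$.

In the remaining cases take $r=s+AL$, so that $r\le s(1+AL)$. We will use the following truncation. Let $\mathcal E_u$ be an event determined by $(Z_u,x_u)$ whose conditional probability, given the past, is at least $1-d^{-A}$. We may replace $\xi_u$ by $\xi_u\mathbf 1_{\mathcal E_u}$ minus its conditional mean. This changes $W$ negligibly and preserves the martingale property. Centering increases conditional $\psi_1$ and $\psi_2$ norms by at most a constant factor. Below, $w$ is an arbitrary fixed unit tensor, and the events $\mathcal E_u$ do not depend on $w$.

\emph{Case (ii).} View $Z_u$ and $w$ as matrices with $m$ columns. Then $\xi_u=Z_u(x_ux_u^\top-I)$, and
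\[
\ip{w}{\xi_u}=\ip{wx_u}{Z_ux_u}-\ip{w}{Z_u}.
\]
Truncate to $\mathcal E_u=\{|Z_ux_u|\le y'L\}$, which has sufficiently high probability by (A5). On this event $|\ip w{\xi_u}|\le y'L|wx_u|+y'$. By (A5) again, the conditional $\psi_2$ norm is at most $Cy'L$. So (A4) gives $\|\ip wW\|_r\le Cy'L\sqrt{nr}$. Lemma~\ref{lem:compress} finishes this case, since $\sqrt n\,m^{1/2}\gamma_1=\sqrt{ns}$.

\emph{Case (iii).} Now $\xi_u=Z_u\otimes(x_ux_u^\top-I)$. Hence $\ip w{\xi_u}=x_u^\top Q_ux_u-\tr Q_u$, where the contraction $Q_u$ of $w$ with $Z_u$ satisfies $|Q_u|\le y'$. By (A5) the conditional $\psi_1$ norm is at most $Cy'$. So (A4) gives $\|\ip wW\|_r\le Cy'(\sqrt{nr}+r)$. Lemma~\ref{lem:compress} finishes this case, since $\sqrt n\,m\gamma_2=\sqrt{s(n+s)}$.

\emph{Case (iv).} No edge leaves $\{1,\dots,v-1\}$. So $Z_u$ is a scalar, and the type of $v$ is $(2,0,1)$ or $(4,0,0)$. Truncate to $\mathcal E_u=\{\,||x_u|^2-m|\le L\sqrt m\,\}$. For type $(2,0,1)$, contracting two indices of $\He_4$ gives
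\[
\xi_u=Z_u\big[(|x_u|^2-m-4)(x_ux_u^\top-I)-2I\big].
\]
Since $|\tr w|\le\sqrt m$, the conditional $\psi_1$ norm of $\ip w{\xi_u}\mathbf 1_{\mathcal E_u}$ is at most $Cy'L\sqrt m$. For type $(4,0,0)$ we have $\xi_u=Z_u\He_4(x_u)$, and $|\He_4(x_u)|\le Cm^2$ on $\mathcal E_u$. Together with (A2), this gives for every $i\ge2$
\[
\big\|\ip{w}{\He_4(x_u)}\mathbf 1_{\mathcal E_u}\big\|_i\le C\min\{i^2,m^2\}\le Cim .
\]
So the conditional $\psi_1$ norm is at most $Cy'm$. For both types it is at most $Cy'Lm^{(a_v+l_v)/2-1}$, and we conclude as in case (iii).

\emph{Case (v).} Again $Z_u$ is a scalar, and $W=\sum_{u\le t}Z_u(x_ux_u^\top-I)$ is a symmetric matrix. For symmetric $w$, the exponential moment bound in (A5) and (A4) give
\[
\|\ip wW\|_r\le Cy'\big(\sqrt{nr}+r\|w\|_{\op}\big).
\]
At a heavy state, apply Lemma~\ref{lem:compress} with $w=\overline W/|\overline W|$ and multiply by $|\overline W|$:
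\begin{equation}\label{eq:selfbound}
|\overline W|^2\le Cy'\big(\sqrt{nr}\,|\overline W|+r\|\overline W\|_{\op}\big).
\end{equation}
Let $X$ be the $n\times m$ data matrix. By (A5), $\|W\|_{\op}\le y'(\|X\|_{\op}^2+n)\le10my'$ except with probability $e^{-m/2}$. Jensen's and Markov's inequalities then give $\|\overline W\|_{\op}\le11my'$ except with probability $d^{-A}$. Substituting in \eqref{eq:selfbound} and using $n\le m$, we get $|\overline W|\le Cy'\sqrt{rm}$. This suffices, since $\sqrt n\,m\gamma_2\ge\sqrt{sm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diagram}]
We have $Y_0\prec1$, and each factor $\sqrt n\,m^{(a_v+l_v)/2}g_v$ lies between $1$ and $d^{O(1)}$. Applying Lemma~\ref{lem:step} for $v=1,\dots,p$ gives $Y_p\prec n^{p/2}m^{k/2}\prod_vg_v$. Finally,
\[
|\E[fP_G]|=|\E[fY_p(n)]|\le\E|Y_p(n)|.\qedhere
\]
\end{proof}

\section{Indistinguishable spectra}\label{sec:lower}
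We begin with a classical moment-matching pair. For $\eta\in\{0,1\}$ and $j=1,\dots,q$, put
\[
\theta^\eta_j=\tfrac14\Big(1+\cos\frac{(2j+\eta)\pi}{q}\Big)\in\big[0,\tfrac12\big].
\]

\begin{lemma}[Chebyshev nodes]\label{lem:nodes}
The vectors $\theta^0$ and $\theta^1$ have equal power sums of orders $1,\dots,q-1$, and different power sums of order $q$. After sorting, their $\ell_1$ distance is $1/2$.
\end{lemma}
\begin{proof}
The sum $\sum_j\cos(i(2j+\eta)\pi/q)$ is $0$ for $1\le i<q$, and $(-1)^\eta q$ for $i=q$. Since $\cos(i\phi)$ is a polynomial of exact degree $i$ in $\cos\phi$, the first two claims follow. The sorted matching pairs the nodes at angles $i\pi/q$ and $(i+1)\pi/q$, once for each $0\le i<q$. These distances telescope to $1/2$.
\end{proof}

Define a law $\nu_\eta$ on $\R^q$ as follows. For $q\ge3$, let $\nu_\eta=\mathcal N(0,I+\Diag(\theta^\eta))$. For $q=2$, let $\nu_\eta$ have the positive density $1+\frac12\sum_j\theta_j^\eta(z_j^2-1)$ with respect to $\mathcal N(0,I)$. In both cases $\nu_\eta$ is centered and has covariance $I+\Diag(\theta^\eta)$.

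Let $1\le B\le d/(2q)$ be an integer. The prior $\Pi_\eta$ draws a Haar matrix $U\in O(d)$ once. Each sample is then
\[
x=\sqrt{c_0}\;U(z_1,\dots,z_B,g),
\]
with fresh independent $z_i\sim\nu_\eta$ and $g\sim\mathcal N(0,I_{d-Bq})$. For $q\ge3$ take $c_0=1/2$; given $U$, the law is Gaussian and satisfies Assumption~\ref{asmp}. For $q=2$ the assumption holds when $c_0$ is a small absolute constant (Appendix~\ref{app:member}). The spectrum of $\Sigma$ does not depend on $U$. It consists of $B$ copies of each $c_0(1+\theta^\eta_j)$ and $d-Bq$ copies of $c_0$.

\begin{theorem}[Lower bound]\label{thm:lower}
The values of $\mu_q$ under $\Pi_0$ and $\Pi_1$ differ by at least $cB/d$. If $n\le d^{1-\delta}$, then the acceptance probabilities of any $s$-bit test under $\Pi_0$ and $\Pi_1$ differ by at most
\[
\frac Bd\,L^C\Big(\sqrt{\Gamma_q(n,s)}+\sqrt{n/d}\Big).
\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:nodes} and the binomial theorem. For the second, write $\Gamma=\Gamma_q(n,s)$, fix the random string of the test, and absorb $\sqrt{c_0}$ into its update maps.

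\emph{Step 1: reduction to one block.} Change the laws of the $B$ blocks from $\nu_0$ to $\nu_1$ one at a time. Consider the step that changes block $i$. Condition on the columns of $U$ that belong to the other $B-1$ blocks, and on the values of those blocks in all $n$ samples. These variables have the same law before and after the step, and they can be built into the maps $\psi_t$.

What remains is an $s$-bit test $f\in\{0,1\}$ on the orthogonal complement of those columns, which has dimension $m=d-(B-1)q\ge d/2$. There, block $i$ spans a uniformly random orthonormal frame $V\in\R^{m\times q}$. Put $M=V\Diag(\theta^\eta)V^\top$. For $q\ge3$, each sample has law $\mathcal N(0,I+M)$. Its density with respect to $\mathcal N(0,I_m)$ is
\begin{equation}\label{eq:density}
\varphi_M(x)=\sum_{h\ge0}\frac{\ip{\He_{2h}(x)}{M^{\otimes h}}}{2^hh!},
\end{equation}
as one sees by averaging the generating function in (A1) over $y\sim\mathcal N(0,M)$. For $q=2$, the density $\varphi_M$ consists of the terms $h\le1$ only. Let $\Lambda_\eta=\E_V\prod_{t\le n}\varphi_M(x_t)$. From now on the samples are standard Gaussian in $\R^m$, and it suffices to prove
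\begin{equation}\label{eq:goal}
m\,\big|\E[f(\Lambda_0-\Lambda_1)]\big|\le L^C\big(\sqrt\Gamma+\sqrt{n/m}\big).
\end{equation}

\emph{Step 2: expansion in diagrams.} Let $K=\lceil4/\delta\rceil$. By Lemma~\ref{lem:tail}, the part of $\Lambda_\eta$ of Hermite degree above $2K$ has $L^2$ norm $O(d^{-2})$, which is small enough for \eqref{eq:goal}. For $k\le K$, the part of degree $2k$ depends on $\eta$ only through $\E_VM^{\otimes k}$.

This tensor is $O(m)$-invariant. By the first fundamental theorem for the orthogonal group, it equals $\sum_\pi\beta_\eta(\pi)\Delta_\pi$, where $\pi$ runs over the perfect matchings of the $2k$ slots. We compute the coefficients as in Weingarten calculus~\cite{CS06}. A matching $\pi$ joins the $k$ copies of $M$ into cycles, and
\[
\ip{M^{\otimes k}}{\Delta_\pi}=\prod_{\text{cycles }\zeta\text{ of }\pi}\ \sum_{j=1}^q(\theta_j^\eta)^{|\zeta|}\eqqcolon\omega_\eta(\pi)=O(1).
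\]
The Gram matrix of the tensors $\Delta_\pi$ has bounded size, diagonal entries $m^k$, and off-diagonal entries at most $m^{k-1}$. Inverting it gives
\[
\beta_\eta(\pi)=m^{-k}\big(\omega_\eta(\pi)+O(1/m)\big).
\]
By Lemma~\ref{lem:nodes}, $\omega_0(\pi)=\omega_1(\pi)$ unless $\pi$ has a cycle of length at least $q$. In a diagram, the edges of one such cycle lie in a single connected component. Call a diagram \emph{long} if some component has at least $q$ edges. Multiplying out \eqref{eq:density}, we find that the part of $\Lambda_0-\Lambda_1$ of degree at most $2K$ is a sum of $O(1)$ terms $c_GP_G$, with
\[
|c_G|\le Cm^{-k}\ \text{ if $G$ is long},\qquad |c_G|\le Cm^{-k-1}\ \text{ otherwise}.
\]
For $q=2$ only diagrams with $k=p$ occur.

\emph{Step 3: bounding each diagram.} Put $e_G=m\,|c_G|\,|\E[fP_G]|$. By \eqref{eq:L2},
\begin{equation}\label{eq:eG}
e_G\le C\,(n/m)^{p/2}\,m^{1-(k-p)/2},
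\end{equation}
with an extra factor $1/m$ if $G$ is not long. So $e_G\le C\sqrt{n/m}$ if $G$ is not long or if $k-p\ge2$. Two kinds of long diagram remain. When $s\le nd$, Theorem~\ref{thm:diagram} lets us multiply the right side of \eqref{eq:eG} by $L^C\prod_vg_v$. We take $g_v=1$ at every vertex not mentioned below.

\emph{Long diagrams with $k=p$.} Every vertex has degree $2$. So $G$ is a disjoint union of cycles, one of which has length $k'\ge q$. In particular $p\ge q$.

Suppose $s\le m$. That cycle has some number $\nu\ge1$ of vertices of type $(2,0,0)$, the same number of type $(0,2,0)$, and $k'-2\nu$ of type $(1,1,0)$. We have $\gamma_1\le1$. Also $\gamma_2\le\sqrt2\,\gamma_1^2$, because $(n+s)/n\le2s$. So the gains (ii) and (iii) on this cycle have product
\[
\gamma_2^{\nu}\gamma_1^{k'-2\nu}\le C\gamma_2\gamma_1^{q-2}.
\]
Therefore
\[
e_G^2\le L^Cm^2\Big(\frac nm\Big)^q\,\frac{s(n+s)}{nm^2}\Big(\frac sm\Big)^{q-2}
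=L^C\,\frac{(ns)^{q-1}(n+s)}{m^{2q-2}}\le L^C\Gamma .
\]
If $m<s\le nd$, the single gain (v) gives
\[
e_G^2\le L^Cm^2(n/m)^q\gamma_2^2\le L^Cs\,(n/m)^{q-1}\le L^C\Gamma .
\]
If $s>nd$, then \eqref{eq:eG} already gives $e_G^2\le Cm^2(n/m)^q\le C\Gamma$.

\emph{Long diagrams with $k=p+1$.} Here $q\ge3$ and $p\ge q-1\ge2$. One vertex has degree $4$ and all others have degree $2$. If $s>m$, then \eqref{eq:eG} gives $e_G^2\le Cm(n/m)^{q-1}\le C\Gamma$.

Suppose $s\le m$. A single vertex carries at most two loops, while some component has at least three edges. So some edge is not a loop, and there is a first vertex with $a_v>0$. The gain $\gamma_2$ is admissible there, by (iii) or (iv). Since $\gamma_2\le\sqrt{2/n}$,
\[
e_G\le L^C\,(n/m)\sqrt m\,\sqrt{2/n}\le L^C\sqrt{n/m}.
\]

Summing over the $O(1)$ diagrams proves \eqref{eq:goal}. Summing over the $B$ steps proves the theorem.
\end{proof}

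\section{Full spectra: how much memory is enough?}\label{sec:spectrum}
Let $\rho_\Sigma=d^{-1}\sum_i\delta_{\lambda_i}$ be the spectral distribution. The Wasserstein distance $W_1$ between two such distributions is the average absolute difference between their sorted eigenvalues.

\begin{theorem}[Sublinear samples and sublinear memory]\label{thm:spectrum}
There are absolute constants $c_1,C_1>0$ such that the following holds for each fixed $\varepsilon\in(0,1/60]$ and $\delta\in(0,1)$, and all large $d$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item Some algorithm with at most $d^{1-c_1\varepsilon}$ samples and at most $d^{1-c_1\varepsilon}$ bits returns $\hat\rho$ such that $W_1(\hat\rho,\rho_\Sigma)\le\varepsilon$ with probability at least $2/3$, under Assumption~\ref{asmp}.
\item Every algorithm with this guarantee for centered Gaussians and with $n\le d^{1-\delta}$ samples has $s\ge d^{1-C_1\varepsilon}$ and $n\ge d^{1-C_1\varepsilon}$.
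\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the following moment inequality~\cite[Proposition~1]{KV17}. If the vectors of the first $Q$ moments of two distributions on $[-1,1]$ are at Euclidean distance $\tau$, then their $W_1$ distance is at most $C'/Q+C'3^Q\tau$, for an absolute constant $C'\ge1$.

Take $Q=\lceil2C'/\varepsilon\rceil$ and $n=s_0=\lceil d^{1-1/(2Q)}\rceil$. For each $2\le q\le Q$,
\[
\Gamma_q(n,s_0)=2d\,(n/d)^{2q-1}\ge d^{1/(2Q)}.
\]
Run the estimators of Theorem~\ref{thm:upper} in parallel, together with the average of $|x_t|^2/d$ for $\mu_1$. All $Q$ errors tend to zero in probability. Return a distribution on $[0,1]$ whose first $Q$ moments are closest to the estimates. Its $W_1$ error is at most $\varepsilon/2+o_p(1)$. The memory is $O_\varepsilon(s_0L)\le d^{1-1/(3Q)}$ bits.

(b) Take $q=\lfloor1/(20\varepsilon)\rfloor\ge3$ and $B=\lfloor d/(2q)\rfloor$. The distance $W_1$ is the $L^1$ distance between distribution functions. So by Lemma~\ref{lem:nodes} and $c_0=1/2$, the spectra under $\Pi_0$ and $\Pi_1$ are at distance $B/(4d)\ge1/(9q)>2\varepsilon$. The algorithm thus yields a test with advantage at least $1/3$, and Theorem~\ref{thm:lower} forces $\Gamma_q(n,s)\ge L^{-C}$.

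By \eqref{eq:Gammamax}, this gives $n\ge d^{1-2/q}L^{-C}$. If $s\le d$, then $\Gamma_q(n,s)\le2d^{-\delta}s^{q-1}/d^{q-2}$, and hence $s\ge d^{1-1/(q-1)}$.
\end{proof}

The sample exponents in Theorem~\ref{thm:spectrum} have the form familiar from the unconstrained problem~\cite{KV17,LNW14}. The memory bounds are the new part.

\section{Related work}\label{sec:related}
\textbf{Spectrum estimation.} Recovery of a population spectrum with $n$ proportional to $d$ was studied by El Karoui~\cite{EK08}. The closest work is that of Kong and Valiant~\cite{KV17}, who reached the sublinear regime using sums over increasing cycles. Optimality of the sample size $d^{1-2/q}$ comes from the sketching lower bound of Li, Nguyen and Woodruff~\cite{LNW14}. These results describe the end $s=nd$ of our tradeoff. We know of no earlier memory--sample tradeoff for this problem.

\textbf{Matrix streams.} For a worst-case positive semidefinite matrix, $\tr(A^q)$ can be approximated in one pass with $O(d^{2-4/q})$ words~\cite{LNW14,BCK18}, or in $\lceil q/2\rceil$ passes with $O(d^{1-1/(q-1)})$ words~\cite{BCK18}. Our probe design is the latter algorithm with fresh batches in place of passes. The second moment of a Gram matrix can be approximated from its rows with a constant number of words~\cite{BKKS20}. These algorithms target the matrix in the stream, and for $n\ll d$ the moments of the sample covariance are far from those of $\Sigma$. Lower bounds are known for adversarial streams~\cite{LW16,BCK18,BKKS20}, and Yang~\cite{Yang26} recently proved nearly quadratic bounds for linear sketches of non-even Schatten norms. Those bounds do not apply to i.i.d.\ samples.

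\textbf{Inference with limited memory.} Crouch, McGregor, Valiant and Woodruff~\cite{CMVW16} studied the tradeoff between samples and space for moments of discrete distributions. Diakonikolas, Gouleakis, Kane and Rao~\cite{DGKR19} studied it for distribution testing. Memory--sample lower bounds are also known for parity learning~\cite{Raz16}, detection of a correlated pair of coordinates~\cite{DS18}, linear regression~\cite{SSV19} and tensor PCA~\cite{DH24}. In our instance each hidden block changes $\mu_q$ by only $O(1/d)$. We therefore need the testing advantage of one block at the scale $1/d$, with the correct power of $s$.

\textbf{Techniques.} Hybrid arguments, moment matching, and Hermite expansions of spiked likelihood ratios~\cite{BKW20} are standard. The recursion \eqref{eq:recursion} is in the spirit of the level-by-level Fourier analysis of read-once branching programs~\cite{CHRT18,FK18}. Theorem~\ref{thm:diagram} adds a tensor-valued analysis in which the gain at a vertex depends on the time order of its neighbors. This dependence produces the three phases.

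\section{Discussion and limitations}\label{sec:discussion}
The results concern one pass, a bounded spectrum, and $n\le d^{1-\delta}$. The logarithmic factors depend on $q$ and $\delta$ and are not optimized. We do not determine the tradeoff for $n\ge d^{1-o(1)}$.

The Gaussian statement in Theorem~\ref{thm:main} cannot be extended to $q=2$, or to all $n$. For Gaussian data, $|x|^2$ has variance $2\tr(\Sigma^2)$ and third cumulant $8\tr(\Sigma^3)$. So $(|x_1|^2-|x_2|^2)^2/(4d)$ is unbiased for $\mu_2$, with variance $O(1)$. Likewise $(2|x_1|^2-|x_2|^2-|x_3|^2)^3/(48d)$ is unbiased for $\mu_3$, with variance $O(d)$. Both can be averaged in $O(L)$ bits. Thus the Gaussian third moment needs more than $\sqrt d$ bits when $n\le d^{1-\delta}$, but only $O(L)$ bits once $n$ is a large multiple of $d$.

\section{Conclusion}
With a sublinear number of samples, the quantity $\Gamma_q(n,s)$ gives the minimax error of every spectral moment at every memory size, up to logarithms. Using the fewest possible samples requires memory comparable to the whole data set. A larger but still sublinear sample is enough to estimate the spectrum with less memory than one data point occupies.

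\appendix

\section{Standard inequalities}\label{app:facts}
Here $x\sim\mathcal N(0,I_m)$ and $r\ge2$. See~\cite{Janson97} for (A1) and (A2), \cite{Burk88} for (A3), and~\cite{Ver18} for (A4) and (A5).
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The symmetric tensors $\He_k$ are defined by $e^{\ip xy-|y|^2/2}=\sum_k\ip{\He_k(x)}{y^{\otimes k}}/k!$. Entries of different orders are orthogonal. The second-moment operator of $\He_k(x)$ is $k!$ times the projection onto symmetric tensors. In particular, $\E\ip{\He_k(x)}{T}^2\le k!\,|T|^2$.
\item A vector-valued polynomial $P$ of degree $k$ satisfies $\|P(x)\|_r\le(r-1)^{k/2}\|P(x)\|_2$.
\item Martingale differences in a Euclidean space satisfy $\|\sum_u\xi_u\|_r\le(r-1)(\sum_u\|\xi_u\|_r^2)^{1/2}$.
\item Suppose that $n$ real martingale differences satisfy $\E[e^{\lambda\xi_u}\mid\text{past}]\le e^{\lambda^2\sigma^2}$ whenever $|\lambda|\beta\le1$. Then $\|\sum_u\xi_u\|_r\le C(\sigma\sqrt{nr}+\beta r)$. The proof is that of Bernstein's inequality, with successive conditioning. A conditional $\psi_2$ bound $\sigma$ therefore gives $C\sigma\sqrt{nr}$, and a conditional $\psi_1$ bound $\sigma$ gives $C\sigma(\sqrt{nr}+r)$.
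\item For symmetric $Q$ and $|\lambda|\,\|Q\|_{\op}\le1/4$, we have $\E e^{\lambda(x^\top Qx-\tr Q)}\le e^{2\lambda^2|Q|^2}$. Hence $x^\top Qx-\tr Q$ has $\psi_1$ norm at most $C|Q|$ for any square $Q$, and $|Zx|$ has $\psi_2$ norm at most $C|Z|$ for any matrix $Z$. Also $\Pr(||x|^2-m|>t\sqrt m)\le2e^{-ct^2}$ for $0\le t\le\sqrt m$. An $n\times m$ standard Gaussian matrix with $n\le m$ has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$.
\end{enumerate}

\section{High-degree remainder for Theorem~\ref{thm:lower}}
\begin{lemma}\label{lem:tail}
The part $\Lambda_\eta^{>}$ of $\Lambda_\eta$ of Hermite degree above $2K$ satisfies $\|\Lambda_\eta^>\|_2^2\le C(n/m)^K$.
\end{lemma}
\begin{proof}
First take the Gaussian density \eqref{eq:density}. Let $M'$ be an independent copy of $M$, with frame $V'$. A Gaussian integral gives $\E[\varphi_M\varphi_{M'}]=\det(I-MM')^{-1/2}$. The degree-$2h$ part of $\varphi_M$ is homogeneous of degree $h$ in $M$. Therefore
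\[
\|\Lambda^>_\eta\|_2^2=\E_{V,V'}\sum_{k>K}[z^k]\,H(z),\qquad H(z)=\det(I-zMM')^{-n/2}.
\]
The eigenvalues of $MM'$ lie in $[0,1/4]$, so all coefficients of $H$ are nonnegative. Let $\chi=\tr(MM')$. If $z\ge1$ and $z\lambda_{\max}(MM')\le1/2$, then
\[
\sum_{k>K}[z^k]H\le z^{-K}H(z)\le z^{-K}e^{nz\chi}.
\]
The sum vanishes if $\chi=0$. Choose $z=1/(2n\chi)$ if $0<2n\chi\le1$, and $z=1$ if $2n\chi>1$. In all cases the sum is at most $2(2n\chi)^Ke^{n\chi}$.

Now $\chi\le|V^\top V'|^2$, which is a sum of $q^2$ squared inner products of independent uniform unit vectors. So $m\chi$ has $\psi_1$ norm $O(1)$. Since $n=o(m)$, taking expectations gives $C(n/m)^K$.

For the density used when $q=2$, $\Lambda_\eta$ is the orthogonal projection of the Gaussian likelihood onto the terms of degree at most two in each sample. The same bound follows.
\end{proof}

\section{The hard laws for $q=2$ satisfy Assumption~\ref{asmp}}\label{app:member}
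The vector $y=(z_1,\dots,z_B,g)$ consists of independent centered blocks $y_i$ of size at most two, with fourth moments bounded by an absolute constant. In block form,
\[
y^\top Ay=\sum_iy_i^\top A_{ii}y_i+\sum_{i<j}y_i^\top(A_{ij}+A_{ji}^\top)y_j .
\]
These terms are pairwise uncorrelated, so $\Var(y^\top Ay)\le C_2|A|^2$ for an absolute constant $C_2$. Rotation by $U$ preserves this bound. Any $c_0\le1/2$ with $c_0^2C_2\le2$ gives Assumption~\ref{asmp}.

\section{Finite precision in Algorithm~\ref{alg}}\label{app:precision}
Since $\E|x|^2\le d$ and $n\le d$, all samples satisfy $|x_t|\le d^2$ except with probability $d^{-2}$. On this event every stored number has magnitude at most $d^{O(1)}$. If a number overflows, the algorithm outputs $0$.

After each update, round every stored number to a multiple of $d^{-C_3}$. Each $D_i$ is a sum of at most $n$ terms that are linear in $D_{i-1}$, with coefficients at most $d^{O(1)}$. Over $q$ batches the total rounding error is therefore at most $d^{O(1)-C_3}$, which is below $d^{-2}$ for large $C_3$. By \eqref{eq:Gammamax}, this is less than half of $\Gamma_q(n,s_0)^{-1/2}$. Each number then occupies $O(L)$ bits.

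\end{document}
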